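# An Inverse Theorem for Multivariate Gaussians and Regular Entire Power Series Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract** Interpolation with analytic kernels converges at spectral rates in the fill distance if the data come from the native space. We prove a converse in dimension $d\ge2$, for Gaussians and for a class of entire power series kernels with regularly decaying coefficients. If the interpolants of a continuous function on a bounded open set stay bounded at a single point, over all sets of centers with small fill distance, then the function belongs to the native space. For every other continuous function there is a dense sequence of centers along which the interpolants are unbounded almost everywhere. No separation condition is imposed on the centers. The method also gives a saturation theorem for the power function bound. The inverse theorem fails in one variable and for kernels of Szegő type.

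**Keywords:** inverse theorem, Gaussian kernel, power series kernels, native space, divergence of interpolation, Fischer decomposition

**Classification:** 41A05, 41A27, 41A40, 41A63, 46E22

## 1 Introduction

Let $s_{f,X}$ be the interpolant of $f$ by a positive definite kernel $K$ on a finite set $X\subset\Omega\subset\mathbb R^d$. For many analytic kernels, and for $f$ in the native space $\mathcal N_K$, the error on a cube is known to be of order
$$e^{-a/h}\qquad\text{or}\qquad e^{a\log(bh)/h},\qquad h=h_{X,\Omega}:=\sup_{x\in\Omega}\min_{y\in X}|x-y| .\tag{1}$$
Such bounds go back to Madych and Nelson [1], see also [2]. Zwicknagl [3] proved them for *power series kernels*, and Karvonen and Suzuki [4] give further worst-case estimates. The bounds hold for all sets with small fill distance, however irregular.

The assumption $f\in\mathcal N_K$ is severe. For a Gaussian it excludes all nonzero polynomials. One therefore wants to know how much of it is needed. The lack of inverse theorems for analytic kernels is listed as an open problem in [3, Section 8]. For kernels of finite smoothness there are inverse theorems by Schaback and Wendland [5] and sharp versions by Wenzel [6, 7]. The absence of sharp inverse statements for the Gaussian is noted again in [8].

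Earlier results suggest that the assumption can be weakened. Interpolation with Sobolev kernels on quasi-uniform sets converges for functions outside the native space [9, 10]. Univariate Gaussian interpolation converges for functions that are analytic in a large enough region [11], even for arbitrary centers [12].

We show that in several variables the assumption cannot be weakened at all. Let $d\ge 2$, let $\Omega$ be bounded and open, and let $K$ be a Gaussian or a regular entire power series kernel in the sense of Definition 1. Then every continuous $f$ falls into one of two cases.

- If $f\in\mathcal N_K$, the interpolants converge uniformly as $h\to0$, and on a cube they do so at a rate (1).
- If $f\notin\mathcal N_K$, there is a dense sequence of centers along which the interpolants are unbounded almost everywhere, and also at any prescribed point.

Thus boundedness at one point, for all sets with small fill distance, already implies spectral convergence on a cube. For the kernel $e^{-|x-y|^2}$ and $c>0$, the function $e^{-c|x|^2}$ is in the first case if $c<2$ and in the second if $c\ge2$. The classical criterion for $f\in\mathcal N_K$ is boundedness of the interpolants in the native norm [5]. Here that norm is replaced by a single point value.

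Like the direct theorems, our result concerns all sets with small fill distance. The sets used in the proof contain tight clusters, and we make no claim about quasi-uniform sets.

Section 2 introduces the kernels and Section 3 states the results. In Section 4 we let centers coalesce along a curve or hypersurface. Limits of this kind are familiar from de Boor and Ron [13]. Bending the hypersurface turns a pointwise bound into a bound for all Newton coefficients. Section 5 deduces that $f$ is entire and misses the native space at most by a subexponential factor in its coefficients.

The main step is in Section 6. For a generic polynomial $q$ we construct two irreducible hypersurfaces of high degree for which the averaged interpolation error is close to $\langle f,q\rangle q/(1+\|q\|^2)$. This uses Fischer decompositions, as studied by Newman and Shapiro [14] and by Khavinson and Shapiro [15], and a polynomial inequality of Sadullaev's type [16]. Section 7 completes the proofs. Section 8 shows that the result fails for $d=1$ and for a class of kernels that are not entire.

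## 2 Regular Power Series Kernels

We write a power series kernel as
$$K(x,y)=\sum_{\alpha\in\mathbb N_0^d}\frac{x^\alpha y^\alpha}{m_\alpha^2},\qquad m_\alpha>0 .$$
By [3], its native space consists of the real power series $g=\sum g_\alpha z^\alpha$ of finite norm with respect to
$$\langle g,h\rangle=\sum_\alpha m_\alpha^2g_\alpha h_\alpha .$$
We use the same notation when $g$ is any power series and $h$ is a polynomial, and we put $k_x=K(\cdot,x)$. For $\sigma>0$ let $\mathcal N^\sigma$ be the space with the norm $\|g\|_\sigma^2=\sum\sigma^{2|\alpha|}m_\alpha^2g_\alpha^2$. Thus $\mathcal N^1=\mathcal N_K$ and $\|\cdot\|_1=\|\cdot\|$.

A series $\varphi(t)=\sum c_nt^n$ with positive coefficients generates the *factorizable kernel* $\prod_i\varphi(x_iy_i)$ and the *dot product kernel* $\varphi(x\cdot y)$. Their weights are
$$m_\alpha=\prod_ic_{\alpha_i}^{-1/2}\qquad\text{and}\qquad m_\alpha=\alpha!^{1/2}\,(|\alpha|!\,c_{|\alpha|})^{-1/2},$$
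respectively.

**Definition 1** *The series $\varphi$ has* index $\kappa\ge0$ *if $n^{-\kappa}c_n/c_{n+1}$ converges to a positive limit $b$. A kernel is* regular *if it is factorizable with index $\kappa>0$, or a dot product kernel with index $\kappa\geq1$.*

The two entire examples of [3] are regular. The kernel $\exp(x\cdot y)$ has index 1, and $\prod_i I_0(2\sqrt{x_iy_i})$ has index 2.

The Gaussian $e^{-c|x-y|^2}$ equals $w(x)e^{2c\,x\cdot y}w(y)$ with $w(x)=e^{-c|x|^2}$. Multiplication by $w$ carries the native space, the interpolants and the power function of the regular kernel $e^{2c\,x\cdot y}$ to those of the Gaussian. It therefore suffices to prove our theorems for regular kernels.

We abbreviate $\mathbf N=(N,\dots,N)$ and $[N,k]=\binom{N+k}{k}=\prod_{j=1}^k(1+N/j)$. The latter is symmetric, and it is submultiplicative in each argument.

**Lemma 1** *Let $K$ be regular and $\rho=2/\kappa$.*

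*(a) There is a continuous function $p$ on $\mathbb C^d$, depending only on $|z_1|,\dots,|z_d|$ and positive for $z\neq0$, such that $p(tz)=t^\rho p(z)$ for $t>0$ and*
$$m_\alpha=e^{o(|\alpha|)}\max_z|z^\alpha|e^{-p(z)} .$$

*(b) There is $\tau>0$ such that for every $\alpha$ there are constants $C_\alpha,N_\alpha$ with*
$$m_{\alpha+\beta}\le C_\alpha\,[N,|\beta|]^{-\tau}\,\frac{m_{\mathbf N+\beta}}{m_{\mathbf N}}\qquad\text{for all }\beta\text{ and all }N\ge N_\alpha .$$

*Proof:* (a) Put $c=b^{-\rho/2}/\rho$. Stirling's formula gives $c_n^{-1/2}=e^{o(n)}\max_{r\ge0}r^ne^{-cr^\rho}$. For factorizable kernels we take $p(z)=c\sum|z_i|^\rho$. For dot product kernels we take $p(z)=c|z|^\rho$, noting that $\max_{|z|=1}|z^\alpha|^2=\alpha^\alpha/|\alpha|^{|\alpha|}$ equals $\alpha!/|\alpha|!$ up to polynomial factors.

(b) Suppose that $\omega_{n+1}/\omega_n=(n+1)^\iota l_n$ for a positive sequence $\omega_n$, where $l_n$ has a positive limit. We claim that for $\delta>0$, all large $N$ and all $k$,
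$$\omega_0\,\omega_{N+k}\ge[N,k]^{\iota-\delta}\,\omega_N\,\omega_k .\tag{2}$$
Let $u=\min(N,k)$, $v=\max(N,k)$ and $x_j=(v+j+1)/(j+1)$. Then
$$\frac{\omega_0\omega_{N+k}}{\omega_N\omega_k}=\prod_{0\le j<u}x_j^\iota\,\frac{l_{v+j}}{l_j},\qquad \prod_{0\le j<u}x_j=[N,k].$$
For large $j<u$ we have $l_{v+j}/l_j\ge x_j^{-\delta}$ because $x_j\ge2$. For the finitely many remaining $j$ this holds because $x_j\to\infty$ with $N$. This proves (2).

For factorizable kernels we apply (2) in each coordinate, with $\omega_n=c_n^{-1/2}$ and $\delta=\kappa/4$. For dot product kernels, the factor $\alpha!^{1/2}$ contributes at least $[N,|\beta|]^{1/2}$ to $m_{\mathbf N+\beta}/(m_{\mathbf N}m_\beta)$. By (2) with $\omega_n=(n!c_n)^{-1/2}$ and $\delta=1/(4d)$, the other factor contributes at least a constant times $[dN,|\beta|]^{-\delta}\ge[N,|\beta|]^{-1/4}$. In both cases there are $c',\tau>0$ such that, for large $N$,
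$$m_{\mathbf N+\beta}\ge c'\,[N,|\beta|]^{2\tau}m_{\mathbf N}m_\beta .$$
Finally, $m_{\alpha+\beta}/m_\beta$ grows at most polynomially in $|\beta|$. It is therefore bounded by a multiple of $[N_\alpha,|\beta|]^\tau$ if $N_\alpha$ is large. □

We record three consequences of (a). First,
$$C^{-|\alpha|-1}|\alpha|^{|\alpha|/\rho}\le m_\alpha\le C^{|\alpha|+1}|\alpha|^{|\alpha|/\rho}.\tag{3}$$
Hence each $\mathcal N^\sigma$ consists of entire functions, and its unit ball is bounded on compact subsets of $\mathbb C^d$. Second, the Cauchy–Schwarz inequality gives
$$|g(z)|\le C_t\,\|g\|\,e^{p(tz)}\qquad\text{for all }t>1.\tag{4}$$
Third, for a real entire function $F$, Cauchy's estimates show that
$$|F(z)|\le C_te^{p(tz)}\ \text{ for all }t>1\quad\Longrightarrow\quad F\in\mathcal N^\sigma\ \text{ for all }\sigma<1.\tag{5}$$

## 3 Interpolation outside the Native Space

In Sections 3 to 7 we assume that $d\ge2$ and that $\Omega\subset\mathbb R^d$ is open and nonempty. For a function on $\Omega$ we write $f\in\mathcal N_K$ if it is the restriction of an element of $\mathcal N_K$. For a sequence $(x_j)$ we put $X_n=\{x_1,\dots,x_n\}$.

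**Theorem 1** *Let $d\geq 2$, let $K$ be regular or a Gaussian, and let $f\in C(\Omega)$ with $f\notin\mathcal N_K$. Let $\mu$ be a Borel probability measure on $\mathbb R^d$. Then there is a sequence of distinct points of $\Omega$, dense in $\Omega$, such that*
$$\sup_n|s_{f,X_n}(x)|=\infty\qquad\text{for }\mu\text{-almost every }x .$$
*Such sequences form a residual subset of $\Omega^{\mathbb N}$.*

For example, $\mu$ may be a mixture of a positive density and countably many point masses.

**Corollary 1** *Let $d\geq2$, let $K$ be regular or a Gaussian, let $\Omega$ be bounded and let $x_0\in\Omega$. For $f\in C(\Omega)$ the following are equivalent.*

1. *$f\in\mathcal N_K$.*
2. *$\sup\{\|f-s_{f,X}\|_{L_\infty(\Omega)}:h_{X,\Omega}\le h\}\to0$ as $h\to0$.*
3. *$\sup\{|s_{f,X}(x_0)|:h_{X,\Omega}\le h\}<\infty$ for some $h>0$.*
4. *$s_{f,X_n}(x_0)$ is bounded for every dense sequence of distinct points of $\Omega$.*

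*Proof:* If $f\in\mathcal N_K$, the error vanishes on $X$ and has norm at most $\|f\|$. Its gradient is thus uniformly bounded on bounded sets, which gives 2. The implications from 2 to 3 and from 3 to 4 are clear. Theorem 1 with $\mu=\delta_{x_0}$ shows that 4 implies 1. □

Our second result concerns the power function $P_X(x)=\operatorname{dist}(k_x,\operatorname{span}\{k_y:y\in X\})$. It identifies the best constant in the standard error bound for each individual function.

**Theorem 2** *Let $d\geq2$, let $K$ be regular or a Gaussian, and let $f\in\mathcal N_K$. Let $X_0\subset\Omega$ be finite and nonempty, and let $x\notin X_0$. Then*
$$\sup_{X}\frac{|f(x)-s_{f,X}(x)|}{P_X(x)}=\|f-s_{f,X_0}\| ,$$
*where $X$ runs through the finite sets with $X_0\subset X\subset\Omega\setminus\{x\}$.*

Theorem 1 follows from the next statement, which we prove in Sections 4 to 7.

**Proposition 1** *Let $d\geq 2$, let $K$ be regular, $f\in C(\Omega)$ and $L>0$. Let $\mu$ be a Borel probability measure on $\mathbb R^d$, and let $X_0\subset\Omega$ be finite with $\mu(X_0)=0$. If*
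$$\mu\{|s_{f,X}|>L\}\le1/10\qquad\text{for all finite }X\text{ with }X_0\subset X\subset\Omega,$$
*then $f\in\mathcal N_K$.*

*Proof of Theorem 1:* For $L\in\mathbb N$ let $\mathcal O_L$ be the set of sequences such that, for some $m$, the points $x_1,\dots,x_m$ are distinct and
$$\mu\Big\{\max_{n\le m}|s_{f,X_n}|>L\Big\}>1-1/L .$$
Interpolants depend continuously on distinct centers, so $\mathcal O_L$ is open by Fatou's lemma.

To see that it is dense, take any initial segment. After a small perturbation its points are distinct and are not atoms of $\mu$. Let $E$ be the set on which all interpolants of this segment have modulus at most $L$. If $\mu(E)>0$, we apply Proposition 1 to the normalized restriction of $\mu$ to $E$. Since $f\notin\mathcal N_K$, the segment has an extension whose interpolant exceeds $L$ in modulus on more than a tenth of $E$. This remains true when the new centers are moved slightly to avoid the atoms of $\mu$. After finitely many such steps we have $\mu(E)<1/L$.

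Dense sequences of distinct points also form a residual set. By Baire's theorem its intersection with all $\mathcal O_L$ is residual and nonempty, and its elements have the required property. □

## 4 Coalescing Centers

In this section and the next we work under the assumptions of Proposition 1. We fix a point $a\in\Omega\setminus X_0$ that is not an atom of $\mu$.

We identify point evaluations and derivative functionals with their representers in $\mathcal N_K$. They are linearly independent, since $\mathcal N_K$ contains the polynomials. If a finite combination $\ell$ of them can be applied to $f$, we denote the value by $\lambda(\ell)$.

For a finite-dimensional space $W$ of such functionals, let $s_W\in W$ be defined by $\langle s_W,\ell\rangle=\lambda(\ell)$ for $\ell\in W$. For $W=\operatorname{span}\{k_y:y\in X\}$ this is $s_{f,X}$. The norm $\|s_W\|$ increases with $W$. If bases of spaces $W_h$ converge to a basis of $W$, together with their $\lambda$-values, then $s_{W_h}\to s_W$.

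We call a function $g$ *tame* if $\mu\{|g|>L\}\le1/10$, and we call $W$ tame if $s_W$ is. Pointwise limits of tame functions are tame. We call $v\in\mathcal N_K$ *visible* if $\mu\{v\ne0\}>1/5$.

**Lemma 2** *(a) Every visible $v$ has a neighborhood $\mathcal U$ in $\mathcal N_K$ and a constant $C$ with the following property. If $v'\in\mathcal U$ is orthogonal to $W$, and both $W$ and $W+\mathbb Rv'$ are tame, then $|\lambda(v')|\le C$.*

*(b) Let $W\subset\mathcal N_K$ be a closed subspace and $\ell\notin W$. Suppose that some $G\in W^\perp$ satisfies $\mu\{G\ne0\}>1/2$. Then either the projection of $\ell$ onto $W^\perp$ is visible, or its projection onto $(W+\mathbb Rk_y)^\perp$ is visible for Lebesgue almost every $y$.*

*Proof:* (a) There are $\eta>0$, a compact set $E$ with $\mu(E)>1/5$, and a bounded neighborhood $\mathcal U$ of $v$ such that $|v'|\ge\eta$ on $E$ for all $v'\in\mathcal U$. The function
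$$s_{W+\mathbb Rv'}-s_W=\lambda(v')\,v'/\|v'\|^2$$
is a difference of two tame functions, so its modulus is at most $2L$ somewhere on $E$. Hence $|\lambda(v')|\le2L\|v'\|^2/\eta$.

(b) Let $v\ne0$ be the first projection and $K'$ the reproducing kernel of $W^\perp$. For $v(y)\ne0$ the second projection is
$$v_y=v-v(y)K'(\cdot,y)/K'(y,y).$$
If $v$ is not visible, the set $E=\{G\ne0,\ v=0\}$ has measure greater than $3/10$. For $x\in E$ we have $K'(x,x)>0$, so the analytic function $y\mapsto v(y)K'(x,y)$ is nonzero almost everywhere. By Fubini's theorem, for almost every $y$ we have $v_y\ne0$ at $\mu$-almost every point of $E$. □

**Lemma 3** *For every $n$, the function $f$ is of class $C^n$ in a neighborhood of $a$.*

*Proof:* Fix a coordinate direction $i$. Let $\ell_j(x,h)$ be the forward difference quotient of order $j$ at $x$ with step $h$ in this direction. As $(x,h)\to(a,0)$ it converges in $\mathcal N_K$ to the functional $\ell_j:g\mapsto\partial_i^jg(a)$. We show by induction on $n$ that $\lambda(\ell_n(x,h))$ is bounded near $(a,0)$. The case $n=0$ is clear.

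Apply Lemma 2(b) with $G(x)=|x-a|^{2n}\prod_{y\in X_0}|x-y|^2$. It yields a finite set $Y$ with $X_0\subset Y\subset\Omega\setminus\{a\}$ such that the component $v$ of $\ell_n$ orthogonal to $\ell_0,\dots,\ell_{n-1}$ and all $k_y$, $y\in Y$, is visible. Define $v(x,h)$ in the same way from the difference quotients. Then $v(x,h)\to v$.

The spaces involved belong to sets of centers containing $X_0$, so they are tame. By Lemma 2(a), $\lambda(v(x,h))$ is bounded. The difference $\ell_n(x,h)-v(x,h)$ is a combination, with convergent coefficients, of the $k_y$ and the difference quotients of lower order. This completes the induction.

It follows that for each $n$ the distribution $\sum_i\partial_i^{2n}f$ is a bounded function near $a$. Elliptic regularity and the Sobolev embedding theorem give the claim. □

Let $\psi$ be a real analytic immersion of a neighborhood of $0\in\mathbb R^r$ into $\Omega$, with $\psi(0)=a$. For $\beta\in\mathbb N_0^r$ put
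$$\ell_\beta(g)=\partial^\beta(g\circ\psi)(0)/\beta! .$$
Let $Y$ be finite with $X_0\subset Y\subset\Omega\setminus\{a\}$, and let $\mathcal A\subset\mathbb N_0^r$ be finite and downward closed. Then the space
$$\operatorname{span}\{k_y,\ \ell_\beta:\ y\in Y,\ \beta\in\mathcal A\}\tag{6}$$
is tame. Indeed, the space belonging to the centers $Y\cup\psi(h\mathcal A)$ has a basis consisting of the $k_y$ and the mixed divided differences of orders $\beta\in\mathcal A$. As $h\to0$ the latter converge to the $\ell_\beta$, and their $\lambda$-values converge by Lemma 3.

We write $s_M$ for the interpolant from the space (6) with $\mathcal A=\{|\beta|<M\}$.

**Lemma 4** *Suppose that $\mu(Y)=0$ and that there is a real polynomial $G$ with $G\circ\psi=0$, $\nabla G(a)\ne0$ and $\mu\{G\ne0\}>1/2$. Then $\|s_M\|=O(M^{r/2})$.*

*Proof:* After multiplying $G$ by $\prod_{y\in Y}|x-y|^2$ we may assume that it vanishes on $Y$. List $\mathbb N_0^r$ as $\beta_1,\beta_2,\dots$ by increasing total degree. Let $W_j$ be the space (6) for $\{\beta_1,\dots,\beta_j\}$, and let $W$ be the closure of the union of these spaces.

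Put $\nu=\nabla G(a)$ and $\ell(g)=\nu\cdot\nabla g(a)$. Then $G\perp W$ and $\ell(G)\ne0$, so $\ell\notin W$. Enlarging $Y$ can only increase $\|s_M\|$. By Lemma 2(b) we may therefore assume that the projection $v$ of $\ell$ onto $W^\perp$ is visible. The projections $v_j$ of $\ell$ onto $W_j^\perp$ converge to $v$.

Let $u_j$ be a unit vector in $W_{j+1}\ominus W_j$, and let $\beta=\beta_{j+1}$ with $|\beta|\ge2$. For $c\in\mathbb R$ consider the immersion
$$\psi_c(t)=\psi(t)+c\,t^\beta\nu .$$
The series $g\circ\psi_c-g\circ\psi$ is divisible by $t^\beta$, and its coefficient of $t^\beta$ is $c\,\ell(g)$. So passing from $\psi$ to $\psi_c$ leaves $\ell_{\beta_1},\dots,\ell_{\beta_j}$ unchanged and replaces $\ell_\beta$ by $\ell_\beta+c\ell$. Hence $W_j+\mathbb R(\ell_\beta+c\ell)$ is tame for every $c$. In particular, the spaces $W_j+\mathbb R(v_j\pm\varepsilon u_j)$ are tame for every $\varepsilon>0$.

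For a fixed small $\varepsilon$ and all large $j$, Lemma 2(a) gives $|\lambda(v_j\pm\varepsilon u_j)|\le C$. Therefore $|\lambda(u_j)|\le C/\varepsilon$. Since $\|s_{W_{j+1}}\|^2=\|s_{W_j}\|^2+\lambda(u_j)^2$, we obtain $\|s_{W_j}\|^2=O(j)$. □

## 5 Growth Estimates

Lemma 4 applies to every line or ellipse through $a$ that has $\mu$-measure zero. Such a curve is the common real zero set of finitely many polynomials with nonzero gradients at $a$. By Fubini's theorem, almost every linear combination of them can serve as $G$.

**Lemma 5** *The function $f$ is the restriction of an entire function $F$ with $|F(z)|\le Ce^{C|z|^\rho}$.*

*Proof:* Let $F_n$ be the homogeneous Taylor term of degree $n$ of $f$ at $a$. All but countably many lines $a+\mathbb R\theta$ are $\mu$-null. Along such a line, $F_n(\theta)$ is also the $n$-th Taylor coefficient of $s_{n+1}$. Lemma 4, (4) and Cauchy's estimate on a circle of radius $n^{1/\rho}$ give
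$$|F_n(\theta)|\le C_\theta^n\,n^{-n/\rho},\qquad n\ge1.$$
By Baire's theorem, one constant serves for all $\theta$ in some real cube. Chebyshev's growth bound for polynomials, applied in each variable, then gives $|F_n(z)|\le C^nn^{-n/\rho}|z|^n$ on $\mathbb C^d$. So $F(z)=\sum F_n(z-a)$ is entire and has the stated growth.

Let $y\in\Omega\setminus\{a\}$ lie on a null line through $a$. Apply Lemma 4 to this line with $Y=X_0\cup\{y\}$. Then $f(y)-\sum_{n<M}F_n(y-a)$ equals the corresponding Taylor remainder of $s_M$, which is $O(2^{-M}\|s_M\|)$. Hence $f(y)=F(y)$. Such points $y$ are dense in $\Omega$, and $f$ is continuous. □

Real lines do not give the correct growth in complex directions. For this we use ellipses, whose complexifications run to infinity in such directions.

**Lemma 6** *We have $F\in\mathcal N^\sigma$ for all $\sigma<1$.*

*Proof:* For $\zeta\in\mathbb C^d$ with linearly independent real and imaginary parts, put
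$$\gamma_\zeta(w)=a+\zeta(w-1)+\bar\zeta(w^{-1}-1).$$
Then $\psi(t)=\gamma_\zeta(e^{it})$ parametrizes a real ellipse through $a$. Since $d\ge2$, a given point $x\ne a$ lies on it only for a Lebesgue null set of $\zeta$. By Fubini's theorem the ellipse is $\mu$-null for almost every $\zeta$. Fix such a $\zeta$, and take $Y=X_0$.

Let $J(w)=(w-1)^2/w$. The function $J^{-k}\,(F-s_{2k})\circ\gamma_\zeta$ is holomorphic for $w\ne0$. For $R\ge3$ we have $|J(R)|\le R$, while $|J|\ge2R$ on the circles $|w|=(3R)^{\pm1}$. The maximum principle and Lemmas 4 and 5 give
$$|(F-s_{2k})(\gamma_\zeta(R))|\le C\,2^{-k}\sqrt k\,e^{CR^\rho}.$$
Take $k=\lceil C'R^\rho\rceil$ with $C'$ large, and estimate $s_{2k}$ by (4). For every $t>1$ and large $R$ we get
$$|F(\gamma_\zeta(R))|\le1+C_{t}R^{\rho/2}e^{p(t\gamma_\zeta(R))}.$$

The constants here depend on $\zeta$. To make the bound uniform, put $V_R(z)=R^{-\rho}\log^+|F(Rz)|$ and $\Gamma_R(\zeta)=\gamma_\zeta(R)/R$. The real affine maps $\Gamma_R$ tend to the identity. The functions $V_R$ are subharmonic and nonnegative, and they are locally uniformly bounded by Lemma 5. We have shown that
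$$\limsup_{R\to\infty}V_R(\Gamma_R\zeta)\le p(\zeta)\qquad\text{for almost every }\zeta .$$

Let $|\zeta_0|=1$ and $\varepsilon>0$. For large $R$, all balls $B(z,\varepsilon)$ with $|z-\zeta_0|\le\varepsilon^2$ lie in $\Gamma_R(B(\zeta_0,\varepsilon+2\varepsilon^2))$. The mean value inequality and Fatou's lemma yield
$$\limsup_{R\to\infty}\ \sup_{|z-\zeta_0|\le\varepsilon^2}V_R(z)\le(1+2\varepsilon)^{2d}\sup_{B(\zeta_0,\varepsilon+2\varepsilon^2)}p .$$
By compactness, for each $t>1$ we have $V_R\le t^\rho p$ on the unit sphere once $R$ is large. Now (5) applies. □

## 6 Interpolation on Algebraic Hypersurfaces

This section uses only that $K$ is regular and $d\ge2$. Fix a finite set $Z\subset\mathbb R^d$ and a point $a\in Z$. Let $\mathcal I$ be the space of real polynomials vanishing on $Z$. Let $\Lambda g=\sum_{y\in Z}g(y)l_y$ be an interpolation operator on $Z$, with fixed real polynomials $l_y$ of degree at most $n_0$.

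We call $q\in\mathcal I$ *generic* if its degree $n$ exceeds $n_0$, both $z_1^n$ and $z_2^n$ occur in $q$, and $\nabla q(a)\ne0$. For large $n$, generic polynomials are dense among the elements of $\mathcal I$ of degree at most $n$. Indeed, the polynomials $z_i^n-\Lambda z_i^n$ and $(x_1-a_1)\prod_{y\in Z\setminus\{a\}}|x-y|^2$ show that each condition removes only a proper subspace.

Fix a generic $q$ of degree $n$. For large primes $N>n$ we define
$$S=\frac{z^{\mathbf N}}{m_{\mathbf N}},\qquad G_\pm=q\pm(S-\Lambda S)\in\mathcal I .\tag{7}$$
We have $\|S\|=1$. By (3), however, $S$ and $\Lambda S$ are $O(C^NN^{-N/\rho})$ on every compact set. So $G_\pm\to q$ locally uniformly, and $\nabla G_\pm(a)\ne0$ for large $N$.

**Lemma 7** *The polynomials $G_\pm$ are irreducible over $\mathbb C$.*

*Proof:* We use the argument of the Eisenstein–Dumas criterion. Give $z_1$ the weight $n/N-(d-1)$ and the other variables the weight 1. The part of highest weight in $G_\pm$ is $\pm S$ plus a nonzero form of degree $n$ in $z_2,\dots,z_d$. In a weighted homogeneous polynomial, all exponents of $z_1$ are congruent modulo $N$.

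If $G_\pm=G_1G_2$, the parts of highest weight multiply. Neither is divisible by $z_1$, so one of them has degree $N$ in $z_1$, say that of $G_1$. Then $G_2$ does not involve $z_1$. It therefore divides the coefficient of $z_1^n$ in $G_\pm$, which is a nonzero constant. □

The next lemma is a form of Sadullaev's inequality [16]. We include a proof.

**Lemma 8** *Let $G$ be a real polynomial that is irreducible over $\mathbb C$, and let $V$ be the regular part of its complex zero set. Let $E\subset V$ be compact with nonempty interior in $V$. Then every real polynomial $u$ of degree at most $k$, $k\ge1$, is congruent modulo $G$ to a real polynomial $r$ of degree at most $k$ whose coefficients are bounded by $C^k\max_E|u|$.*

*Proof:* After a real linear change of variables, $G$ is a constant multiple of a polynomial that is monic of degree $\deg G$ in $z_1$. Let $r$ be the remainder of $u$ on division by $G$. Its total degree is at most $k$. Let $\|r\|_*$ be the largest modulus of its coefficients.

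Choose a closed polydisc in $\mathbb C^{d-1}$ on which the discriminant of $G$ has no zero, and let $E'\subset V$ be the compact set above it. Over this polydisc, $r$ is the Lagrange interpolant of $u$ at the roots in $z_1$. Hence $\|r\|_*\le C^k\max_{E'}|u|$.

The manifold $V$ is connected. The two-constants theorem therefore gives a compact set $E''\subset V$ and a number $\omega\in(0,1)$, both independent of $u$, with
$$\max_{E'}|u|\le\big(\max_E|u|\big)^\omega\big(\max_{E''}|u|\big)^{1-\omega}.$$
Since $u=r$ on $V$, we have $\max_{E''}|u|\le C^k\|r\|_*$. The three inequalities together give the claim. □

We now study multiplication by $G_\pm$. Let $\mathcal M^\sigma$ be the space of real power series with finite norm
$$|h|_\sigma^2=\sum_\beta\sigma^{2|\beta|}\,\|Sz^\beta\|^2h_\beta^2 .$$
Adjoints always refer to the inner products for $\sigma=1$. Multiplication by a monomial and its adjoint are weighted shifts, so they act on all formal power series.

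Multiplication by $S$ is an operator $B:\mathcal M^\sigma\to\mathcal N^\sigma$ with
$$B^*B=I,\qquad\|B\|=\sigma^{dN},\qquad\|B^*\|=\sigma^{-dN}.$$
Next consider multiplication by a monomial of degree at most $n$, preceded by the projection onto the terms of degree at least $k$. By Lemma 1(b), this operator $\mathcal M^\sigma\to\mathcal N^\sigma$ and its adjoint $\mathcal N^\sigma\to\mathcal M^\sigma$ have norms at most
$$C_{n,\sigma}\,[N,k]^{-\tau}.\tag{8}$$
In particular $\|h\|_\sigma\le C|h|_\sigma$, uniformly in $N$.

Let $T_\pm$ be multiplication by $G_\pm$. Let $\psi_\pm$ be a real analytic immersion that parametrizes the hypersurface $G_\pm=0$ near $a=\psi_\pm(0)$.

**Lemma 9** *Fix a large prime $N$ and one of the two signs, which we omit from the notation.*

*(a) The operator $T^*T$ is invertible on every $\mathcal M^\sigma$. The operator $Q=T(T^*T)^{-1}T^*$ is bounded on every $\mathcal N^\sigma$. It fixes the polynomial multiples of $G$ and annihilates their orthogonal complement in $\mathcal N_K$.*

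*(b) Suppose that $\|g_M\|_{1/2}$ grows at most polynomially in $M$, and that $g_M\circ\psi$ vanishes to order $M$ at $0$. Then $g_M-Qg_M\to0$ locally uniformly.*

*Proof:* (a) By (8), multiplication by a polynomial of degree at most $n$ is compact from $\mathcal M^\sigma$ to $\mathcal N^\sigma$, and its adjoint is compact as well. So $T^*T-I$ is compact on every $\mathcal M^\sigma$.

If $h\in\mathcal M^1$ and $T^*Th=0$, then $\|Gh\|=0$ and thus $h=0$. By the Fredholm alternative, $T^*T$ is invertible for $\sigma\ge1$. It is symmetric, and $\mathcal M^{1/\sigma}$ is the dual of $\mathcal M^\sigma$, so it is invertible for all $\sigma$. The inverses agree because the spaces are nested. The other assertions follow from the formula for $Q$.

(b) Extend $\psi$ holomorphically to a small complex ball about $0$, and let $E$ be the image of the closed ball of half the radius. Let $\|g\|_{1/2}\le1$, and let $g\circ\psi$ vanish to order $M$. The Schwarz lemma gives $\max_E|g|\le C2^{-M}$.

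Let $u$ be the Taylor polynomial of $g$ at the origin of degree $k=\lfloor\sqrt M\rfloor$. By (3) we have $\max_E|g-u|\le C^kk^{-k/\rho}$, so $\max_E|u|$ has a bound of the same form. By Lemmas 7 and 8, $u$ is congruent modulo $G$ to a polynomial $r$ of degree at most $k$ with coefficients bounded by $C^kk^{-k/\rho}$. Using (3) again, we find for $\sigma\le1/2$ that
$$\|r\|_\sigma\le C_1^k(\sigma+k^{-1/\rho})^k,\qquad\|g-u\|_\sigma\le(2\sigma)^k,$$
where $C_1$ does not depend on $\sigma$. Fix $\sigma$ so small that both bounds are at most $2^{-k}$ for large $k$. Then
$$\|g-Qg\|_\sigma=\|(I-Q)(g-u+r)\|_\sigma\le C\,2^{-\sqrt M}.$$
This decays faster than any power of $M$, which proves (b). □

So $Q_\pm F$ plays the role of the interpolation error on the whole hypersurface. It contains contributions from the Taylor coefficients of $F$ near degree $dN$, which may be large. These cancel when the two signs are averaged.

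**Lemma 10** *Let $F\in\mathcal N^\sigma$ for all $\sigma<1$. Then, as $N\to\infty$,*
$$\frac{Q_+F+Q_-F}{2}\longrightarrow\frac{\langle F,q\rangle}{1+\|q\|^2}\;q\qquad\text{locally uniformly.}$$

*Proof:* Fix $\sigma<1$ with $\sigma^{-2d}2^{-\tau}<1$. All estimates below are in the norms of $\mathcal M^\sigma$ and $\mathcal N^\sigma$, with constants independent of $N$. Write $T_\pm=A\pm B\mp A'$, where $A$ and $A'$ are multiplication by $q$ and by $\Lambda S$.

Let $A_0h=h(0)q$. Since $|1|_1=\|S\|=1$, the series $A_0^*g$ is the constant $\langle g,q\rangle$. By (8) with $k=1$, both $A-A_0$ and its adjoint are $O(N^{-\tau})$. The operator $I+A_0^*A_0$ multiplies constants by $1+\|q\|^2$ and fixes all other monomials. Therefore $U=I+A^*A$ has a uniformly bounded inverse, and
$$U^{-1}A^*F=\frac{\langle F,q\rangle}{1+\|q\|^2}+o(1).\tag{9}$$

The operator $B^*$ annihilates all terms of degree less than $dN$. Hence $B^*A$ depends only on the terms of degree at least $dN-n\ge N$. Since $[N,N]\ge2^N$, (8) shows that $B^*A$ and $A^*B$ are $O(\sigma^{-dN}2^{-\tau N})$. The operator $A'$ and its adjoint are $O(C^NN^{-N/\rho})$. It follows that
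$$T_\pm^*T_\pm=U+O(\sigma^{-dN}2^{-\tau N}),\qquad T_\pm^*F=A^*F\pm B^*F+o(1)=O(\sigma^{-dN}).$$
By the choice of $\sigma$, the series $h_\pm=(T_\pm^*T_\pm)^{-1}T_\pm^*F$ satisfy
$$h_\pm=U^{-1}A^*F\pm U^{-1}B^*F+o(1),\qquad h_\pm=O(\sigma^{-dN}).\tag{10}$$

Now $Q_\pm F=G_\pm h_\pm$, so
$$\frac{Q_+F+Q_-F}{2}=q\,\frac{h_++h_-}{2}+(S-\Lambda S)\,\frac{h_+-h_-}{2}.$$
The norm $|\cdot|_\sigma$ controls values on compact sets, uniformly in $N$. By (9) and (10), the first term has the stated limit. On compact sets the second term is $O(C^NN^{-N/\rho}\sigma^{-dN})$, which tends to zero. □

## 7 Inverse and Saturation Theorems

*Proof of Proposition 1:* Let $F$ be the entire extension of $f$ from Section 5. We use Section 6 with $Z=X_0\cup\{a\}$. For almost every $\theta\in\mathbb R^d$, the polynomial
$$q_0(x)=\theta\cdot(x-a)\prod_{y\in X_0}|x-y|^2\in\mathcal I$$
is nonzero $\mu$-almost everywhere. Fix such a $\theta$. There are $\eta,\varepsilon>0$ such that $\mu\{|q|>\eta\}>1/2$ whenever $\|q-q_0\|<\varepsilon$. Let $q\in\mathcal I$ be a generic polynomial in this ball, and define $G_\pm$ by (7).

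For large $N$ we have $\mu\{G_\pm\ne0\}>1/2$, so Lemma 4 applies to $\psi_\pm$ with $Y=X_0$. The resulting interpolants $s_M$ are tame, and their norms grow at most polynomially. They are orthogonal to all polynomial multiples of $G_\pm$, so $Q_\pm s_M=0$. By Lemma 6 we may apply Lemma 9(b) to $g_M=F-s_M$. It gives
$$s_M\longrightarrow F-Q_\pm F\qquad(M\to\infty).$$
Hence both functions $F-Q_\pm F$ are tame. We average them and let $N\to\infty$. By Lemmas 6 and 10,
$$\mu\left\{\Big|F-\frac{\langle F,q\rangle}{1+\|q\|^2}\,q\Big|>L\right\}\le\frac15 .$$

Choose $L'$ with $\mu\{|F|>L'\}\le1/10$. Some point with $|q|>\eta$ lies outside both exceptional sets. Therefore
$$|\langle F,q\rangle|\le(L+L')(1+\|q\|^2)/\eta .$$
Generic polynomials are dense in each sufficiently large degree, so this holds for all $q\in\mathcal I$ with $\|q-q_0\|<\varepsilon$. Thus the functional $\langle F,\cdot\rangle$ is bounded on $\mathcal I$ in the norm of $\mathcal N_K$.

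Every real polynomial splits as $u=(u-\Lambda u)+\Lambda u$, where $u-\Lambda u\in\mathcal I$ and $\Lambda$ is bounded and of finite rank. Hence $|\langle F,u\rangle|\le C\|u\|$ for all real polynomials $u$. Taking for $u$ the Taylor polynomials of $F$ gives $\|F\|\le C$. □

*Proof of Theorem 2:* Denote the supremum by $C$. The standard error bound, applied to $f-s_{f,X_0}$, gives $C\le\|f-s_{f,X_0}\|$.

For the converse we use Section 6 with $Z=X_0$ and any $a\in X_0$. Let $q$ be generic with $q(x)\ne0$. Recall that $P_X(x)^2$ is the interpolation error of $k_x$ at $x$. We let centers coalesce at $a$ along $\psi_\pm$ as in (6), with $Y=X_0\setminus\{a\}$. These sets of centers contain $X_0$, since $\psi_\pm(0)=a$.

The interpolants of $f$ and of $k_x$ are orthogonal projections, so their norms stay bounded. Lemma 9(b) therefore applies to both, and in the limit we obtain
$$|Q_\pm f(x)|\le C\,\big(Q_\pm k_x(x)\big)^{1/2}.$$
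We average over the two signs, use the concavity of the square root, and apply Lemma 10 to $f$ and to $k_x$. After division by $|q(x)|$ this gives
$$|\langle f,q\rangle|\le C\,(1+\|q\|^2)^{1/2}.$$
Replacing $q$ by large multiples of itself yields $|\langle f,q\rangle|\le C\|q\|$. The admissible polynomials $q$ are dense in $\{g\in\mathcal N_K:g|_{X_0}=0\}$. The projection of $f$ onto this space is $f-s_{f,X_0}$, so $\|f-s_{f,X_0}\|\le C$. □

## 8 Kernels without an Inverse Theorem

In this section $K$ is the factorizable or dot product kernel generated by a series $\varphi$ with positive coefficients and radius of convergence $R^2\in(0,\infty]$. We assume that $\Omega$ is nonempty, open and relatively compact in $(-R,R)^d$, respectively in the ball of radius $R$.

**Theorem 3** *Suppose that $d=1$, or that $c_n/c_{n+1}$ is nondecreasing and bounded. Then there is an analytic function $f\notin\mathcal N_K$ such that*
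$$|f(x)-s_{f,X}(x)|\le C\,P_X(x)\qquad\text{for all finite }X\subset\Omega\text{ and all }x\in\Omega.$$

*Proof:* For $x\notin X$ let $u=u_{X,x}$ be the normalized component of $k_x$ orthogonal to all $k_y$, $y\in X$. Every $g\in\mathcal N_K$ satisfies $g(x)-s_{g,X}(x)=P_X(x)\langle g,u\rangle$.

We shall find unit vectors $g_i$, which are power series in $z_1$ with nonnegative coefficients, such that $f=\sum g_i$ converges for $|z_1|<R$ and
$$\sup_{X,x}\sum_i|\langle g_i,u_{X,x}\rangle|<\infty .\tag{11}$$
Then $f$ satisfies the error bound. Since the coefficients are nonnegative, $\|f\|^2\ge\sum\|g_i\|^2=\infty$.

Let $d=1$ and $e_j=z^j/m_j$. Let $\delta(j,n)$ be the supremum of $|\langle e_j,u_{X,x}\rangle|$ over all $x$ and all $X$ with $n$ points. For fixed $n$ the vectors $u_{X,x}$ form a relatively compact set, because the divided differences of $k_y$ of orders $0,\dots,n$ are linearly independent and continuous on $\overline\Omega^{\,n+1}$. Hence $\delta(j,n)\to0$ as $j\to\infty$. On the other hand, $u_{X,x}$ has $n$ zeros in $\Omega$. By Hurwitz's theorem all weak limits for $n\to\infty$ vanish, so $\delta(j,n)\to0$ as $n\to\infty$.

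We can thus choose increasing sequences $j_i$ and $n_i$ inductively such that $\delta(j_i,n)\le2^{-i}$ unless $n_i\le n<n_{i+1}$. The vectors $g_i=e_{j_i}$ have the required properties.

In the second case $c_n/c_{n+1}$ increases to $R^2$, and multiplication by $z_1/R$ is a contraction $T$ of $\mathcal N_K$. The function $(z_1^j-x_1^j)u$ vanishes on $X\cup\{x\}$ and is therefore orthogonal to $u$. With $\xi=x_1/R$ this gives $\langle T^ju,u\rangle=\xi^j$. The same identity is familiar for extremal functions in Bergman spaces [17].

Every contraction has an isometric dilation [18]. Hence, for $0<t<1$,
$$\Big\|\sum_jt^jT^ju\Big\|^2\le\sum_{i,j}t^{i+j}\xi^{|i-j|}\le\frac{1+|\xi|}{1-|\xi|}\cdot\frac1{1-t^2}.$$
At the point $\zeta=(tR,0,\dots,0)$, the function inside the norm has the value $u(\zeta)/(1-t^2)$. Therefore
$$\frac{|\langle k_\zeta,u\rangle|^2}{\|k_\zeta\|^2}\le\frac{1+|\xi|}{1-|\xi|}\,(1-t^2).$$
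The vectors $g_i=k_\zeta/\|k_\zeta\|$ with $t=1-2^{-i}$ satisfy (11). The same estimate with $X=\emptyset$ and $x=(x_1,0,\dots,0)$ shows that $\sum g_i$ converges for $|x_1|<R$. □

The second case includes the Szegő type kernel $\prod_i(1-cx_iy_i)^{-1}$ of [3]. Since $P_X\to0$ uniformly as $h_{X,\Omega}\to0$, Corollary 1 and Theorem 3 together give the following classification.

**Corollary 2** *Let $K$ be factorizable, let $\varphi$ have index $\kappa\ge0$, and let $c_n/c_{n+1}$ be nondecreasing. The continuous functions whose interpolants converge to them uniformly on $\Omega$ as $h_{X,\Omega}\to0$ are exactly those of $\mathcal N_K$ if and only if $d\ge2$ and $\kappa>0$.*

## 9 Future Work

Regularity of the kernel enters only through Lemma 1. Dot product kernels of index $0<\kappa<1$ are not covered, and for small $\kappa$ the monomial $S$ in (7) would have to be replaced by another form. Entire kernels with irregular weights also remain to be treated.

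The proof gives no bound on how closely the centers must cluster before the interpolants become large. A quantitative version would relate the size of the interpolants to the separation distance and to the growth of the native norms of the Taylor polynomials of $f$.
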